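# Sequential Locate-Then-Edit Without Matrix Identities: Short Proofs of Optimality and Stability

Claude

*Autonomous unpublished manuscript*

## Abstract

*Locate-then-edit* methods write facts into a language model by solving a least-squares problem for one weight matrix. Liu et al. (2026a) showed that a rank-one recursion reproduces the **batch** solution after every **sequential** edit. They also gave linear, logarithmic and constant bounds on weight growth for three families of editors. We prove both results from one observation: each residual enters the weights through a *gain vector* that does not depend on the residuals. Batch equivalence then follows in three sentences from the classical device of replacing an observation by its prediction, with no inversion lemma and no Gram-matrix recursion. The growth bounds, with their original constants, follow from one triangle inequality. The original stability proof uses a condition that its stated population assumption does not imply. We show that under the stated assumption two of the bounds can fail on individual edit sequences, but hold in root mean square for i.i.d. keys.

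## 1 Introduction

Facts stored in a large language model go out of date, and retraining for each correction is impractical. Locate-then-edit (LTE) methods instead treat one linear layer as a key–value memory and refit it (Meng et al., 2022, 2023). A batch editor fits all requests together, whereas a sequential editor must act on each request as it arrives.

Liu et al. (2026a) connect the two settings. Their main result, Theorem 4.1, is a sequential update that equals the batch optimum at every step. Their Theorem 5.1 bounds the growth of the weights. Both proofs use the Sherman–Morrison–Woodbury (SMW) identity, although neither statement involves the update of an inverse. This suggests two questions. (1) Can batch equivalence be seen without manipulating matrices? (2) Do the growth bounds have a common proof?

We answer both affirmatively. For the first, the whole argument is as follows.

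> If the new edit asked for the value that the current weights already return, those weights would remain optimal. The batch solution is an affine function of the requested value. So the true request moves the weights by the prediction error times the coefficient of that value.

For the second, every editor considered adds one rank-one term per edit. These terms have size $O(1)$, $O(1/i)$ or $O(1/t)$, and we sum over $i\le t$.

The recursion is classical and already has a short textbook proof. Our improvement on that proof is modest: we remove its remaining algebra. Section 6 gives the comparison.

## 2 Related Work

### 2.1 Sequential Model Editing

ROME (Meng et al., 2022) edits one fact, while MEMIT (Meng et al., 2023) and EMMET (Gupta et al., 2024) edit batches. AlphaEdit (Fang et al., 2025) confines the perturbation to a null space. Besides Liu et al. (2026a), the closest work is RLSEdit (Wang et al., 2026). It derives a recursion of the same form from the normal equations and the Woodbury identity, and proves deviation bounds and a limit theorem. Weight growth is also studied by Liu et al. (2026b) and M. Liu et al. (2026).

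### 2.2 Least Squares

The batch-equivalent update is recursive least squares (Plackett, 1950). The simplest derivations we know either regroup consecutive normal equations (Ljung, 1999, §11.2) or take one exact Newton step from the previous optimum (cf. Bertsekas, 1996).

We borrow two ideas. First, an observation equal to its prediction leaves a least-squares fit unchanged. This underlies the missing-plot method of Yates (1933) and is the leaving-one-out lemma of Craven and Wahba (1979), who combine it with linearity to delete an observation. We use their argument to insert one, and claim no novelty for the device.

Second, for random keys we use an extra independent sample and exchangeability, as in Mourtada and Rosasco (2022, Lemma 2). Their lemma relies on Sherman–Morrison and would give our estimate within a factor $\sqrt2$. We avoid both the identity and the factor by absorbing the extra sample into the pretrained Gram matrix. No result from these works is assumed below.

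## 3 Background

**Stored Knowledge.** The edited layer is a matrix $W_0$ acting on keys in $\mathbb R^d$. The pretrained keys are the $n$ columns of $K_0$, and their values are $V_0=W_0K_0$.

**Edits.** An edit is a key–value pair $(k_i,v_i)$, with residual $r_i=v_i-W_0k_i$. We write $\|\cdot\|$ for the Euclidean norm of a vector and the Frobenius norm of a matrix, and $\preceq$ for the semidefinite order.

## 4 Method

### 4.1 Problem Formulation

**Definition 4.1 (Batch Optimum).** Fix $\lambda_1,\lambda_2>0$ and put
$$
\mathcal L_j(W)=\lambda_1\sum_{i\le j}\|Wk_i-v_i\|^2+\lambda_2\|WK_0-V_0\|^2,
\qquad
A_j=\lambda_1\sum_{i\le j}k_ik_i^\top+\lambda_2K_0K_0^\top .
$$
As in Liu et al. (2026a), the matrices $A_j$ are taken to be invertible. The batch optimum $W_j^*$ is the minimizer of $\mathcal L_j$.

The function $\mathcal L_j$ is convex, with gradient $2(W-W_0)A_j-2\lambda_1\sum_{i\le j}r_ik_i^\top$. Its minimizer is therefore unique and is given by the usual MEMIT formula,
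$$
W_j^*=W_0+\sum_{i\le j}r_i\,g_{i,j}^\top,\qquad g_{i,j}=\lambda_1A_j^{-1}k_i. \tag{1}
$$
We call the $g_{i,j}$ *gains*. They do not depend on the requested values.

### 4.2 Batch-Equivalent Sequential Editing

**Theorem 4.1 (Batch Equivalence; Liu et al., 2026a).** For every $j$,
$$
W_{j+1}^*=W_j^*\big(I-\lambda_1k_{j+1}k_{j+1}^\top A_{j+1}^{-1}\big)+\lambda_1\big(r_{j+1}+W_0k_{j+1}\big)k_{j+1}^\top A_{j+1}^{-1}.
$$
In the notation of (1), this reads
$$
W_{j+1}^*=W_j^*+\big(v_{j+1}-W_j^*k_{j+1}\big)\,g_{j+1,j+1}^\top. \tag{2}
$$

The proof is in Appendix A.1. Appendix A.2 applies it to mini-batches and to AlphaEdit.

## 5 Stability Analysis

As in the original analysis, we now set $\lambda_1=\lambda_2=1$. Let $\lambda_{\min}>0$ be the least eigenvalue of $A_0=K_0K_0^\top$.

**Assumption 5.1.** All edits satisfy $\|k_i\|\le C_k$ and $\|r_i\|\le C_r$. In addition, one of the following holds for some $\alpha>0$.

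- **(a) Deterministic form.** The edit sequence is fixed, and $A_s\succeq s\alpha I$ for all $s\ge1$.
- **(b) Population form.** The edit keys are i.i.d. with $\mathbb E[kk^\top]\succeq\alpha I$, and the fixed pretrained bank satisfies $\frac1nK_0K_0^\top\succeq\alpha I$. The residuals may depend arbitrarily on the keys.

Form (a) is the inequality used in the proof of Liu et al. (2026a, Appendix E). Form (b) is their stated assumption, with a sampling model made explicit. We treat both.

**Base Editors.** Unrolling the history-agnostic (HA) and history-regularized (HR) updates, and using (1) for the batch-equivalent (BE) update, gives the common form
$$
W_t=W_0+\sum_{i\le t}r_ig_i^\top,\qquad
g_i=\begin{cases}(A_0+k_ik_i^\top)^{-1}k_i&\text{(HA)},\\ A_i^{-1}k_i&\text{(HR)},\\ A_t^{-1}k_i&\text{(BE)}.\end{cases} \tag{3}
$$

**Post-Hoc Regularization.** A post-hoc regularizer is a map $\mathrm{PR}$ with $\|\mathrm{PR}(X)\|\le\|X\|$. It acts on each summand of (3) for HA and HR, and on the whole sum for BE. These are the conventions of the original proof.

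**Theorem 5.1 (Weight Growth).** Let $N(X)=\|X\|$ under (a), and $N(X)=(\mathbb E\|X\|^2)^{1/2}$ under (b). For every $t\ge1$,
$$
\begin{aligned}
N(W_t^{\rm HA})&\le\|W_0\|+\frac{C_r}{2\sqrt{\lambda_{\min}}}\,t,\\
N(W_t^{\rm HR})&\le\|W_0\|+\frac{C_rC_k}{\alpha}(1+\log t),\\
N(W_t^{\rm BE})&\le\|W_0\|+\frac{C_rC_k}{\alpha}.
\end{aligned}
$$
Each post-hoc regularized editor obeys the bound of its base editor. The bounds are tight: in one example the first is attained, and the other two are attained up to a factor $1-o(1)$ as $t\to\infty$.

Case (a) is the theorem as proved by Liu et al. (2026a). Case (b) is, to our knowledge, new. Appendix B proves both and shows that the expectation in (b) cannot be dropped.

## 6 Comparison of Proofs

**Optimality.** Each proof below first solves the quadratic problem, as in (1). The table lists what it needs after that.

| Proof | Further ingredients |
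|---|---|
| Liu et al. (2026a) | Recursions for $A_j$ and $B_j=\lambda_1\sum_{i\le j} r_ik_i^\top$, and two expansions by SMW |
| Normal equations | The same two recursions, a substitution and a regrouping |
| Newton step | The new gradient evaluated at $W_j^*$, the Hessian, and exactness of Newton's method on quadratics |
| Appendix A.1 | A common minimizer of two functions minimizes their sum |

With $\Delta_j=W_j^*-W_0$ and $(k,r)=(k_{j+1},r_{j+1})$, the normal-equation proof is
$$
\Delta_{j+1}A_{j+1}=B_j+\lambda_1rk^\top=\Delta_jA_j+\lambda_1rk^\top=\Delta_jA_{j+1}+\lambda_1(r-\Delta_jk)k^\top .
$$
Our proof is no shorter in print. It is simpler in that it never expresses $A_{j+1}$ or $B_{j+1}$ through its predecessor, and never uses the formula for the gain. It therefore applies unchanged when the gain is different.

**Stability.** The original proof treats HA by Sherman–Morrison, a matrix square root and a scalar maximization. It then estimates HR, BE and the three regularized editors separately. We apply the termwise triangle inequality, which it uses for HA and HR, to all six editors at once. The HA gain then takes one line.

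## 7 Conclusion and Limitations

Batch equivalence holds because the optimum is affine in the requested values and ignores a request it already meets. The stability hierarchy records the sizes of the coefficients in (3).

Like the original results, ours concern one layer with given key–residual pairs. They do not cover edits that change the keys of later layers. The population bounds assume i.i.d. keys, and Appendix B.3 shows that some restriction on dependence is necessary.

## Appendix A. Derivation of Batch Equivalence

### A.1 Proof of Theorem 4.1

**Step 1: Request the current output.** Replace $v_{j+1}$ by $W_j^*k_{j+1}$. The matrix $W_j^*$ minimizes $\mathcal L_j$ and makes the added square vanish, so it is the batch optimum for these $j+1$ edits.

**Step 2: Restore the true request.** Changing the last value back to $v_{j+1}$ adds $v_{j+1}-W_j^*k_{j+1}$ to the last residual and changes no gain. By (1), it adds $(v_{j+1}-W_j^*k_{j+1})\,g_{j+1,j+1}^\top$ to the optimum. This is (2). ∎

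### A.2 Extension to Mini-Batches and AlphaEdit

**Mini-batches.** Suppose that the columns of $(K,V)$ arrive together. Replacing $V$ by $W^*_{\rm old}K$ and then restoring it gives
$$
W^*_{\rm new}=W^*_{\rm old}+\lambda_1(V-W^*_{\rm old}K)K^\top A_{\rm new}^{-1}.
$$

**AlphaEdit.** Let $P$ be an orthogonal projector and let $\mu>0$. The batch perturbation is the unique minimizer of $\sum_{i\le j}\|\Delta k_i-r_i\|^2+\mu\|\Delta\|^2$ on the subspace $\{\Delta:\Delta P=\Delta\}$. With $S=\sum_{i\le j}k_ik_i^\top$, stationarity on this subspace gives
$$
\Delta\tilde A_j=\sum_{i\le j}r_ik_i^\top P,\qquad \tilde A_j=SP+\mu I.
$$
The matrix $\tilde A_j$ is invertible because $SP=(SP)P$ has the same eigenvalues as $PSP\succeq0$. Thus (1) holds with $g_{i,j}^\top=k_i^\top P\tilde A_j^{-1}$. Steps 1 and 2 give (2) with this gain, which is the AlphaEdit operator of Liu et al. (2026a).

## Appendix B. Analysis of Weight Growth

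### B.1 Upper Bounds

**Lemma B.1.** For $i\le t$, we have $N(A_t^{-1}k_i)\le C_k/(\alpha t)$.

*Proof.* Under (a), this is immediate from $A_t\succeq t\alpha I$.

Under (b), put $\theta=d\alpha/C_k^2$. Taking the trace of $\mathbb E[kk^\top]\succeq\alpha I$ shows that $\theta\le1$. Since $K_0$ has rank $d$, we also have $n\ge d$. Hence the next key $k=k_{t+1}$ satisfies $\theta kk^\top\preceq d\alpha I\preceq A_0$. For $\varepsilon>0$ it follows that
$$
\theta G\preceq A_t+\varepsilon I,\qquad\text{where } G=\varepsilon I+\sum_{s\le t+1}k_sk_s^\top .
$$
We use in turn the independence of $k$ and $A_t$, the fact that inversion reverses the order on positive definite matrices, and the symmetry of $G$ in the $t+1$ keys:
$$
\theta\alpha\,\mathbb E\operatorname{tr}(A_t+\varepsilon I)^{-1}
\le\theta\,\mathbb E\big[k^\top(A_t+\varepsilon I)^{-1}k\big]
\le\mathbb E\big[k^\top G^{-1}k\big]
=\frac{\mathbb E\operatorname{tr}(I-\varepsilon G^{-1})}{t+1}
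\le\frac d{t+1}.
$$
Letting $\varepsilon\downarrow0$ gives $\mathbb E\operatorname{tr}A_t^{-1}\le C_k^2/(\alpha^2(t+1))$ by monotone convergence. By symmetry in the first $t$ keys,
$$
\mathbb E\|A_t^{-1}k_i\|^2=\frac1t\,\mathbb E\operatorname{tr}\big(A_t^{-1}(A_t-A_0)A_t^{-1}\big)\le\frac1t\,\mathbb E\operatorname{tr}A_t^{-1}\le\frac{C_k^2}{\alpha^2t^2}.\qquad∎
$$

*Proof of the bounds in Theorem 5.1.* With or without post-hoc regularization, (3) gives $\|W_t\|\le\|W_0\|+C_r\sum_{i\le t}\|g_i\|$ on every edit sequence. The triangle inequality for $N$ yields
$$
N(W_t)\le\|W_0\|+C_r\sum_{i\le t}N(g_i). \tag{4}
$$
By Lemma B.1, $N(g_i)$ is at most $C_k/(\alpha i)$ for HR and at most $C_k/(\alpha t)$ for BE. Since $\sum_{i\le t}1/i\le1+\log t$, both bounds follow.

For HA we may assume $g_i\ne0$. Then $x=k_i^\top g_i=g_i^\top(A_0+k_ik_i^\top)g_i$ is positive, and
$$
x\ge\lambda_{\min}\|g_i\|^2+x^2\ge2\sqrt{\lambda_{\min}}\,\|g_i\|\,x .
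$$
So $\|g_i\|\le1/(2\sqrt{\lambda_{\min}})$, and (4) finishes the proof. ∎

### B.2 Tightness

We use the scalar example of Liu et al. (2026a). Take $W_0=0$, $K_0=k_i=1$ and $r_i=C_r$. Both forms of Assumption 5.1 hold with $C_k=\alpha=\lambda_{\min}=1$, and
$$
W_t^{\rm HA}=\frac{C_rt}2,\qquad W_t^{\rm HR}=C_r\sum_{i\le t}\frac1{i+1}\sim C_r\log t,\qquad W_t^{\rm BE}=\frac{C_rt}{t+1}\to C_r .
$$
Taking $\mathrm{PR}$ to be the identity covers the regularized editors. This completes the proof of Theorem 5.1. ∎

### B.3 Limits of the Population Assumption

In the scalar setting, take $W_0=0$, $K_0=1$, $r_i=1$ and $t=10^4$. Let the keys be i.i.d. and uniform on $\{1,1/100\}$. Then (b) holds with $C_k=C_r=1$ and $\alpha=1/2$. The BE bound is $2$, and the HR bound is $2(1+\log10^4)<21$.

With positive probability, the first $t$ keys all equal $1/100$. On that event $A_i\le2$ for all $i\le t$, so $W_t^{\rm HR}\ge W_t^{\rm BE}=50$. Neither bound therefore holds almost surely under (b).

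If a single draw is instead repeated $t$ times, each key has the same law as before, but the event has probability $1/2$. Both expected norms are then at least $25$. Thus the second-moment condition alone, with no restriction on dependence, does not imply these two bounds even in expectation.
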